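# Robust Sensor Selection Without Budget Relaxation: The Threshold Is One Sensor per Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting sensors to maximize the worst of $m$ monotone objectives when the budget pays for $k$ of the most expensive sensors. Existing polynomial-time guarantees either exceed the budget or require $k=\Omega(m\log m)$. We show that the threshold for constant-factor approximation is $m/k=1$.

For submodular objectives, the deterministic **Sparse Fractional Greedy (SFG)** algorithm respects the budget and attains the ratio $1-\exp(-\frac{k-m}{k+m})-\epsilon$. With unit costs, it attains $1-1/e$ using only $k+2m$ sensors. For objectives with weak-submodularity constant $w$, the **Barrier Saturation Greedy (BSG)** algorithm asymptotically attains $1-\exp(-(1-\sqrt{m/k})^2/w)$ when $m<k$. For any $m$, it attains $1-\epsilon$ with the budget multiplied by $O(w\ln(1/\epsilon)+\ln(1+m/k))$, which is optimal in order.

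Finally, unless P = NP, the best ratio for submodular objectives is $1-1/e-\Theta(m/k)$, and it tends to zero as $m/k$ tends to one.

## 1 Introduction

A sensor network often serves several tasks with a single selection of sensors, and the selection is judged by the task it serves worst. For one monotone submodular objective and $k$ unit-cost sensors, the greedy algorithm attains the ratio $1-1/e$ [1], which is optimal [2, 3]. For unrestricted $m$, Krause et al. [4] showed by a reduction from hitting set that no positive ratio is attainable unless P = NP.

One response is to multiply the budget by a relaxation factor $\alpha$, as in the saturation algorithm of [4]. Kaya et al. [5] extended that algorithm to weak-submodular objectives, nonuniform costs and random sampling. In their relaxation factor, the weak-submodularity constant $w$ multiplies a logarithmic term. Even for a $(1-\epsilon)$-approximation, the usual analysis of saturation gives $\alpha\approx w\ln(m/\epsilon)$.

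The other response is to keep the budget and restrict $m$. Chekuri, Vondrák and Zenklusen [6] attain $1-1/e-\epsilon$ for constant $m$. Udwani [7] attains $1-1/e-o(1)$ for $m=o(k/\log^3k)$, leaving the rest of the range $m=o(k)$ open. The weakest condition we know of is $k\ge108\,m\log m/\epsilon^3$, due to Spaeh and Miyauchi [8]. For nonuniform costs, the rounding lemma of Bajpai, Chekuri and Kulkarni [9] likewise spends order $m\log m$ additional sensors for fixed $\epsilon$. The range $m=\Omega(k)$ is described as inapproximable in [7], and to our knowledge no constant factor was known anywhere in it.

This paper locates the transition. Let $\rho(\mu)$ be the supremum of the ratios attainable in deterministic polynomial time for monotone submodular objectives with unit costs and $m\le\mu k$. Assuming P $\ne$ NP, we prove that there is an absolute constant $c_0>0$ such that, for all $0<\mu<1$,

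$$
1-\exp\Big(-\frac{1-\mu}{1+\mu}\Big)\ \le\ \rho(\mu)\ \le\ \min\Big\{1-\frac1e-c_0\mu,\ \ 2(1-\mu)^{c_0}\Big\}. \tag{1}
$$

Thus $\rho$ is positive throughout $(0,1)$ and vanishes at $1$. Moreover, $k\ge m/\epsilon$ suffices for the ratio $1-1/e-\epsilon$, and this condition is optimal up to a constant factor. The algorithm behind (1) ascends the Lovász extensions of the objectives, which are ordinarily used for minimization.

A second algorithm shows that the threshold is the same for weak-submodular objectives. It also covers $m>k$, where it shows that the costs of robustness and of weak submodularity add rather than multiply. Both algorithms allow nonuniform costs.

Section 2 motivates the question and Section 3 gives background. Section 4 presents the algorithms, Section 5 proves the hardness results, and Section 6 evaluates the guarantees numerically.

## 2 Motivation: Missions with Many Tasks

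An Earth-observing constellation may have one objective for each region, event or customer it serves. The number of objectives then grows with the number of active satellites, so $m/k$ is the natural parameter. Power and downlink limits cannot usually be multiplied by a logarithm. Accordingly, Kaya et al. [5] run their six-objective experiment with $\alpha=1$ and obtain good selections, although their theorem does not cover that choice.

The earlier analyses for $\alpha=1$ rely on concentration and a union bound over the objectives, which introduces the factor $\log m$. Both algorithms below replace this step with a deterministic invariant.

## 3 Preliminaries and Background

### 3.1 Notation

The ground set $\mathcal N$ has $n$ sensors with positive costs $c_j$, and $c(S)=\sum_{j\in S}c_j$. We discard sensors that exceed the budget and rescale so that $\max_jc_j=1$. The rescaled budget is $k\ge1$, an integer in the unit-cost case.

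We write $S+j=S\cup\{j\}$ and $f_j(S)=f(S+j)-f(S)$. Objectives are accessed by value queries, and arithmetic operations have unit cost.

### 3.2 Robust Maximization and Weak Submodularity

The objectives $f^1,\dots,f^m$ are monotone nondecreasing, with $f^i(\emptyset)=0$. The problem is

$$
\mathrm{OPT}=\max_{c(S)\le k}\ \min_{i\in[m]}f^i(S).
$$

A set $S$ *attains the ratio* $\rho$ if $\min_if^i(S)\ge\rho\,\mathrm{OPT}$.

**Definition 1 (Weak-submodularity constant, as in [5]).** A monotone function $f$ has weak-submodularity constant (WSC) at most $w\ge1$ if $f_j(T)\le wf_j(S)$ whenever $S\subseteq T$ and $j\notin T$. The case $w=1$ is submodularity.

Adding the elements of $T$ one at a time gives

$$
f(S\cup T)-f(S)\le w\sum_{j\in T\setminus S}f_j(S). \tag{2}
$$

Truncation preserves the bound $w$, because the marginal of $\min\{f,v\}$ is $\min\{f_j(S),(v-f(S))^+\}$.

**Definition 2 (Saturable instance).** An instance is *saturable* if every $f^i$ is at most $1$ and some set $O$ with $c(O)\le k$ satisfies $f^i(O)=1$ for all $i$.

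As in [4], bisection reduces the problem to this case.

**Lemma 1.** Suppose a procedure returns, on every saturable instance, a set of cost at most $C$ on which all objectives are at least $\rho$. Then, for $0<\epsilon<1$, the ratio $\rho/(1+\epsilon)$ is attained at cost at most $C$ on any instance, using $O(\log(2mnw/\epsilon))$ calls.

*Proof.* Assume $\mathrm{OPT}>0$. For a level $v>0$, run the procedure on the functions $\min\{1,f^i/v\}$. Call $v$ successful if the output costs at most $C$ and has $\min_if^i\ge\rho v$. Every $v\le\mathrm{OPT}$ is successful.

By (2), $\mathrm{OPT}\in[s,wns]$ for one of the at most $mn$ positive singleton values $s$. List the numbers $s(1+\epsilon)^t\le wns$, over all such $s$ and all integers $t\ge0$, in increasing order. Bisection finds a successful entry that is either last or followed by an unsuccessful entry. This entry is at least $\mathrm{OPT}/(1+\epsilon)$. ∎

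### 3.3 The Lovász Extension

For $y\in[0,1]^{\mathcal N}$, the Lovász extension of $f$ is

$$
F(y)=\int_0^1f(\{j:y_j>t\})\,dt .
$$

Monotonicity gives $F(y)\le f(\operatorname{supp}y)$.

**Proposition 1 (Edmonds [10], Lovász [11]).** Let $f$ be submodular with $f(\emptyset)=0$. Order a set $R$, and for $j\in R$ let $a_j$ be the marginal of $j$ with respect to its predecessors. Then $F(y)\ge\sum_{j\in R}a_jy_j$ for every $y\in[0,1]^{\mathcal N}$ supported on $R$. Equality holds if $y$ is nonincreasing along the order.

## 4 Approximation Factors for Greedy Algorithms with Many Objectives

### 4.1 Submodular Objectives

The Lovász extension is a poor guide for maximization in general. Its slope in a new coordinate is the marginal with respect to the entire support, although the support has only been paid for fractionally. If at most $m$ coordinates are fractional, however, the unpaid cost is at most $m$. Proposition 1 lets us maintain this sparsity without decreasing any objective.

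Given $y$ with support $S$, order $S$ by nonincreasing $y_j$ and define

$$
a^i_j=\begin{cases}f^i_j(\text{predecessors of }j\text{ in }S),&j\in S,\\ f^i_j(S),&j\notin S,\end{cases}
\qquad u_i=1-F^i(y). \tag{3}
$$

**Algorithm 1: Sparse Fractional Greedy (SFG)**

*Input:* A saturable submodular instance, $T>0$ and $\epsilon\in(0,1)$.

1. Set $y\leftarrow0$, $t\leftarrow0$ and $\lambda\leftarrow\ln(2m)/\epsilon$.
2. While $t<T$ and $y\ne\mathbf 1$, repeat steps 3–6.
3. Compute (3) and the probability vector $\pi_i\propto e^{\lambda u_i}$.
4. Among the sensors with $y_j<1$, choose $j$ maximizing $\sum_i\pi_ia^i_j/c_j$.
5. Let $s=\min\{1-y_j,\ (T-t)/c_j,\ \epsilon/(\lambda\max_ia^i_j)\}$, with $\epsilon/0=\infty$. Increase $y_j$ by $s$ and $t$ by $sc_j$.
6. If $y$ now has $m+1$ fractional coordinates, find $v\ne0$ supported on them with $\langle a^i,v\rangle=0$ for all $i$ and $\langle c,v\rangle\le0$. Move $y$ along $v$ until one of them reaches $0$ or $1$.
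7. Return $\operatorname{supp}y$.

Step 6 is the floating-variable step of Beck and Fiala [12], applied here to linear lower bounds that change in every iteration. The exponential weights and variable step length follow Young [13]. Multiplicative weights are also used for this problem in [7, 8].

**Theorem 1 (Performance of SFG).** SFG returns a set $S$ with

$$
c(S)<T+m\qquad\text{and}\qquad f^i(S)\ge1-e^{-T/(k+m)}-2\epsilon\quad\text{for all }i .
$$

It performs at most $|S|+m\ln(2m)/\epsilon^2+1$ iterations, each with $O(mn)$ queries.

*Proof.* The vector $v$ in step 6 exists because there are $m$ homogeneous equations in $m+1$ unknowns, and its sign can be chosen freely. Hence every iteration ends with at most $m$ fractional coordinates and with $\langle c,y\rangle\le t\le T$. Rounding these coordinates up costs less than $m$, which proves the cost bound.

Consider an iteration that starts at $y$, with support $S$. We have $f^i(S)=\sum_{j\in S}a^i_j$ and, by Proposition 1, $F^i(y)=\sum_{j\in S}y_ja^i_j$. Inequality (2) gives $1-f^i(S)\le\sum_{j\in O\setminus S}a^i_j$. Therefore

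$$
u_i\le\sum_{j\in O\cup S}(1-y_j)a^i_j\quad\text{for all }i,
\qquad\text{while}\qquad
\sum_{j\in O\cup S}(1-y_j)c_j\le k+m .
$$

Averaging over $i$ with weights $\pi$ shows that the sensor chosen in step 4 satisfies

$$
\sum_i\pi_ia^i_j\ \ge\ \frac{c_j}{k+m}\,\langle\pi,u\rangle . \tag{4}
$$

Let $y'$ be the point after step 6. It is supported on $S+j$, and $\langle a^i,y'\rangle=F^i(y)+sa^i_j$. Proposition 1, applied to the order of $S$ followed by $j$, gives

$$
u_i':=1-F^i(y')\le u_i-sa^i_j . \tag{5}
$$

Define $M(u)=\lambda^{-1}\ln\big(\frac1m\sum_ie^{\lambda u_i}\big)$. Then $M(u)\ge0$ and $\max_iu_i\le M(u)+\epsilon$. Also $\langle\pi,u\rangle\ge M(u)$, because

$$
\lambda\langle\pi,u\rangle=\lambda M(u)+\ln m+\sum_i\pi_i\ln\pi_i
$$

and the entropy of $\pi$ is at most $\ln m$.

Step 5 ensures $\lambda sa^i_j\le\epsilon$, and $e^{-x}\le1-(1-\epsilon)x$ on $[0,\epsilon]$. Hence (4) and (5) yield

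$$
M(u')-M(u)\le\frac1\lambda\ln\sum_i\pi_ie^{-\lambda sa^i_j}
\le-(1-\epsilon)s\sum_i\pi_ia^i_j
\le-\frac{(1-\epsilon)sc_j}{k+m}M(u).
$$

Initially $M=1$. If the algorithm ends with $y=\mathbf 1$, every objective equals $1$. Otherwise the increments $sc_j$ sum to $T$, and convexity of the exponential gives

$$
M\le e^{-(1-\epsilon)T/(k+m)}\le e^{-T/(k+m)}+\epsilon .
$$

The value bound follows from $f^i(\operatorname{supp}y)\ge1-u_i$.

Finally, each iteration other than the last either fixes a coordinate permanently at $1$ or lowers some $u_i$ by at least $\epsilon/\lambda$. The $u_i$ lie in $[0,1]$ and never increase, so the second event occurs at most $m\lambda/\epsilon$ times. ∎

**Corollary 1.** For submodular objectives, the following are computable deterministically in time polynomial in $n$, $m$ and $1/\epsilon$.

(a) If $m<k$, a set of cost at most $k$ attaining the ratio
$$
1-\exp\Big(-\frac{k-m}{k+m}\Big)-\epsilon\ \ge\ 1-\frac1e-\frac{2m}{ek}-\epsilon .
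$$

(b) With unit costs and any $m$, a set of at most $k+2m$ sensors attaining the ratio $1-1/e$.

*Proof.* Theorem 1 and Lemma 1 together give the ratio $1-e^{-T/(k+m)}-3\epsilon$.

For (a), take $T=k-m$ and rescale $\epsilon$. The displayed inequality follows from $\ln(1+2\mu)\ge2\mu/(1+\mu)$ with $\mu=m/k$.

For (b), we may assume $k\le n$. Take $T=k+m+1$ and $\epsilon=1/(9T)$. Then $|S|<k+2m+1$, and $e^{-1}-e^{-T/(k+m)}\ge1/(eT)\ge3\epsilon$. ∎

Since $2/e<1$, part (a) gives the ratio $1-1/e-\epsilon$ whenever $k\ge m/\epsilon$. With unit costs, smaller budgets can be handled by enumerating $n^{O(m/\epsilon)}$ sets. The exponents reported in [7] for constant $m$ are $m/\epsilon^3$ with randomization and $m/\epsilon^4$ without.

### 4.2 Weak-Submodular Objectives

When $w>1$, discarding a sensor can lower the marginals of other sensors, and (5) can fail. The second algorithm therefore never discards a sensor. It replaces the truncated mean used in [4, 5] by a barrier.

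Let $\varphi(x)=x/(1-x)$, which is increasing and convex on $(-\infty,1)$. Given $W>0$, put

$$
A=k+W+2,\qquad\Lambda=A\ln(1+m/W).
$$

Given $T>\Lambda$, put

$$
\lambda=\frac{k\sqrt\Lambda}{A(\sqrt T-\sqrt\Lambda)},\qquad
\beta=1-e^{-\lambda},\qquad
\eta=\frac1{k/\beta+W+1}.
$$

The potential is

$$
\Phi(S,\theta)=\sum_{i=1}^m\varphi\Big(\theta\,\big(1-f^i(S)\big)^{\lambda w}\Big),
$$

taken to be $+\infty$ if any argument of $\varphi$ is at least $1$.

**Algorithm 2: Barrier Saturation Greedy (BSG)**

*Input:* A saturable instance with WSCs at most $w$, and parameters $W>0$ and $T>\Lambda$.

1. Set $S\leftarrow\emptyset$ and $\theta\leftarrow W/(W+m)$.
2. While $c(S)<T$, $S\ne\mathcal N$ and $\min_if^i(S)<1$, repeat steps 3–4.
3. Choose $j\notin S$ minimizing $\Phi(S+j,\ \theta(1+\eta c_j))$.
4. Set $S\leftarrow S+j$ and $\theta\leftarrow\theta(1+\eta c_j)$.
5. Return $S$.

The next lemma adapts the barrier argument of Batson, Spielman and Srivastava [14], including their Cauchy–Schwarz step, to multiplicative updates and unequal costs. Related potentials are used for experimental design in [15].

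**Lemma 2.** Let $x\in[0,1)^m$ satisfy $\sum_i\varphi(x_i)\le W$. Let $R$ be a nonempty set of sensors with $c(R)\le k$, and let $b_{ij}\ge0$ satisfy $\sum_{j\in R}b_{ij}=\beta$ for every $i$. Then, for some $j\in R$, the numbers $x_i'=x_i(1+\eta c_j-b_{ij})$ are less than $1$ and satisfy $\sum_i\varphi(x_i')\le W$.

*Proof.* Write $\phi_i=\varphi(x_i)$. Since $\eta\phi_i\le\eta W<1$, we have $\bar x_i:=(1+\eta)x_i<1$. Put $\psi_i=\varphi(\bar x_i)$. Direct calculation gives

$$
\psi_i-\phi_i=\eta\phi_i(1+\psi_i).
$$

Let $D=\sum_i(\psi_i-\phi_i)$ and $Q=\sum_i\psi_i(1+\psi_i)$. By Cauchy–Schwarz and $\eta W<1$,

$$
D^2\le\eta^2W\sum_i\phi_i(1+\psi_i)^2\le\eta\sum_i\phi_i(1+\psi_i)^2 .
$$

Consequently,

$$
Q=\sum_i\phi_i(1+\psi_i)+\eta\sum_i\phi_i(1+\psi_i)^2\ \ge\ D/\eta+D^2 . \tag{6}
$$

Set $\beta'=\beta/(1+\eta)$, $g_{ij}=b_{ij}/((1+\eta)c_j)$ and $\hat x_{ij}=\bar x_i(1-g_{ij})<1$. Then

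$$
\sum_i\big(\psi_i-\varphi(\hat x_{ij})\big)
=\sum_i\frac{g_{ij}\psi_i(1+\psi_i)}{1+g_{ij}\psi_i}
\ge\frac{c_j\sum_ig_{ij}\psi_i(1+\psi_i)}{c_j\big(1+\sum_ig_{ij}\psi_i\big)} .
$$

Over $j\in R$, the numerators on the right sum to $\beta'Q$, and the denominators sum to at most $k+\beta'(W+D)$. Moreover, $k/\beta'+W\le1/\eta$, since $\eta k/\beta\le1$. By (6), some $j$ therefore makes the right side at least

$$
\frac{Q}{k/\beta'+W+D}\ge\frac{Q}{1/\eta+D}\ge D .
$$

For this $j$, we have $\sum_i\varphi(\hat x_{ij})\le\sum_i\phi_i\le W$. Finally, $x_i'=(1-c_j)x_i+c_j\hat x_{ij}$ with $0<c_j\le1$, so convexity of $\varphi$ completes the proof. ∎

**Theorem 2 (Performance of BSG).** BSG uses $O(mn)$ queries per selected sensor and returns a set $S$ with $c(S)<T+1$ and

$$
f^i(S)\ge1-\exp\Big(-\frac{(\sqrt T-\sqrt\Lambda)^2}{wk}\Big)\quad\text{for all }i .
$$

*Proof.* We show that $\Phi(S,\theta)\le W$ throughout. Initially equality holds. In any iteration, $R=O\setminus S$ is nonempty because some objective is below $1$.

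For an objective with $f^i(S)<1$, let $r_j=f^i_j(S)/(1-f^i(S))$. By (2), $\sum_{j\in R}wr_j\ge1$. We can therefore choose $0\le t_j\le\min\{1,wr_j\}$ with $\sum_{j\in R}t_j=1$. Setting $b_{ij}=\beta t_j$ gives

$$
\Big(\frac{1-f^i(S+j)}{1-f^i(S)}\Big)^{\lambda w}=(1-r_j)^{\lambda w}\le e^{-\lambda t_j}\le1-b_{ij}.
$$

For an objective with $f^i(S)=1$, take any nonnegative $b_{ij}$ summing to $\beta$.

Let $x_i$ be the current argument of $\varphi$. Selecting $j$ changes it to at most

$$
x_i(1+\eta c_j)(1-b_{ij})\le x_i(1+\eta c_j-b_{ij}).
$$

By Lemma 2, some $j$ preserves the invariant. Hence so does the choice in step 3.

At termination, either all objectives equal $1$ or $c(S)\ge T$. In the latter case, $1+\eta c_j\ge(1+\eta)^{c_j}$ gives

$$
\ln\theta\ge T\ln(1+\eta)-\Lambda/A .
$$

Since $1/\beta\le1+1/\lambda$, we have $\ln(1+\eta)\ge1/(1+1/\eta)\ge\lambda/(k+\lambda A)$. The potential is finite, so $(1-f^i(S))^{\lambda w}<1/\theta$. Thus

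$$
w\ln\frac1{1-f^i(S)}\ \ge\ \frac{T}{k+\lambda A}-\frac{\Lambda}{\lambda A}
=\frac{(\sqrt T-\sqrt\Lambda)^2}{k}.
$$

The cost bound holds because the last sensor costs at most $1$. ∎

**Corollary 2.** For objectives with WSC at most $w$, the following are computable deterministically in polynomial time.

(a) If $k>m+2$, a set of cost at most $k$ attaining the ratio
$$
1-\exp\Big(-\frac{(\sqrt{k-1}-\sqrt{m+1})^2}{wk}\Big)-\epsilon .
$$

(b) For any $m$ and $0<\epsilon\le1/2$, a set of cost at most $\alpha k$ attaining the ratio $1-\epsilon$, where
$$
\alpha=\Big(\sqrt{w\ln(2/\epsilon)}+\sqrt L\Big)^2+\frac1k .
$$
One can always take $L=4\ln(1+m/k)$. As $k$ and $m/k$ tend to infinity, one can take $L=(1+o(1))\ln(m/k)$.

*Proof.* Apply Theorem 2 and Lemma 1. For (a), take $T=k-1$ and $W=m(k+2)$, so that $\Lambda\le m+1$. For (b), take $\sqrt T=\sqrt{wk\ln(2/\epsilon)}+\sqrt\Lambda$ and bisection accuracy $\epsilon/2$. The two values of $L$ come from $W=k$ and $W=k/\ln(m/k)$. ∎

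For $m=o(k)$, part (a) approaches the single-objective ratio $1-e^{-1/w}$. In part (b), for fixed $w$ and $\epsilon$, the leading coefficient of $\ln(m/k)$ is $1$ regardless of $w$. The proof uses weak submodularity only through (2).

## 5 Limits of Worst-Case Robustness

All instances in this section have unit costs. We use four published hardness results.

**Proposition 2.**

(i) (Feige [3].) For every $\xi>0$, it is NP-hard to distinguish set systems in which $h$ sets cover all points from those in which any $h$ sets cover at most a fraction $1-1/e+\xi$. Here $h$ is part of the input.

(ii) (Bounded-degree vertex cover [16, 17].) There is $\kappa\in(0,1/4)$ for which the following is NP-hard. Given a graph with $E$ edges and an integer $\tau$, distinguish a minimum vertex cover of size at most $\tau$ from one of size greater than $\tau+4\kappa E$.

(iii) (Label cover [17, 18]; see [3] for regularity.) An instance consists of a biregular bipartite graph on $U\cup V$, an alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ on the edges. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. For every $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges, with $|\Sigma|\le\delta^{-O(1)}$.

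(iv) (Trevisan [19].) Set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$.

### 5.1 Few Objectives

We first show that the terms linear in $m$ in Corollary 1 are necessary.

**Theorem 3 (A linear loss is necessary).** Fix $\mu\in(0,1]$. Unless P = NP, no polynomial-time algorithm attains the ratio $1-1/e-\kappa\mu/5$ for coverage objectives with $m\le\mu k$, even if it may select $k+\kappa m$ sensors.

*Proof.* Map a SAT formula to both a set system as in (i) and a graph as in (ii). Choose $\xi$ so that $1/e-\xi>e^{-1-\kappa\mu/9}$. Let $d=\lceil2/\mu\rceil\le3/\mu$. We may assume $h\ge d$, since otherwise enumeration decides the formula.

Take $dE$ disjoint copies of the set system and $h$ disjoint copies of the graph. The sensors are the sets and the vertices. Each copy of the set system has one objective, its covered fraction. Each edge has one objective, the indicator that it is covered. Put $k=dEh+h\tau$. Then $m=dE+hE\le2hE\le\mu k$.

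Suppose the formula is satisfiable, so that $\mathrm{OPT}=1$. The algorithm's output must cover every edge. If it uses at most $\tau+4\kappa E$ vertices in some copy of the graph, that cover certifies satisfiability.

Otherwise, the number of sets it selects is at most

$$
dEh+\kappa m-4\kappa hE\le dEh-2\kappa hE .
$$

Some copy of the set system then receives at most $h(1-2\kappa\mu/3)$ sets. Extend these greedily to $h$ sets. Each addition multiplies the uncovered fraction by at most $1-1/h$, so the final uncovered fraction is at most

$$
(1/e+\kappa\mu/5)\,e^{-2\kappa\mu/3}\le e^{-1-\kappa\mu/9}<1/e-\xi .
$$

This also certifies satisfiability. Neither certificate exists for an unsatisfiable formula, so the algorithm would decide SAT. ∎

### 5.2 Nearly One Objective per Sensor

The hitting-set reduction of [4] needs $m>k$, since otherwise each objective can be given its own sensor. Below that point, we instead make it hard to save sensors that a further objective needs.

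**Theorem 4 (The ratio vanishes at the threshold).** There is a constant $C$ such that, for every $\rho\in(0,1/2]$, it is NP-hard to distinguish $\mathrm{OPT}\ge1$ from $\mathrm{OPT}<\rho$ when $m\le(1-\rho^C)k$. This holds even for additive objectives.

*Proof.* Take a label cover instance with $\delta=\rho^3/16$. Replicating all vertices on one side equally preserves biregularity and the optimal value. By replicating first $U$ and then $V$, we may assume

$$
\rho|U|\ge4,\qquad 2|U|/\rho\le|V|\le3|U|/\rho .
$$

There is a *label sensor* $(v,a)$ for each $v\in V$ and $a\in\Sigma$, and a *private sensor* for each pair $(u,\sigma)\in U\times\Sigma$. There are also $|U|$ *reserve sensors*. The objectives are:

- For each $v\in V$, the number of selected sensors of the form $(v,a)$.
- For each pair $(u,\sigma)$, an additive function giving weight $1$ to its private sensor, and weight $1/\deg u$ to each $(v,a)$ with $v$ adjacent to $u$ and $\pi_{uv}(a)=\sigma$.
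- The fraction of reserve sensors selected.

Thus $m=|V|+|U||\Sigma|+1$. Set $k=m+\lfloor\rho|U|/4\rfloor$. Since $k-m\ge\rho|U|/8$ and $k\le|U|\rho^{-O(1)}$, we have $m\le(1-\rho^C)k$ for an absolute constant $C$.

Given a satisfying labeling $\ell$, select the sensors $(v,\ell(v))$, the private sensors with $\sigma\ne\ell(u)$, and all reserve sensors. These $m-1$ sensors give every objective the value $1$.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and let $S$ give every objective a value of at least $\rho$. For each $v$, designate one selected label sensor as *primary*. Let $z$ be the number of other selected label sensors.

A label sensor contributes a total of $|U|/|V|\le\rho/2$ to the pair objectives. Hence at most $z$ pairs receive $\rho/2$ or more from nonprimary label sensors.

For each $u$, the primary contributions sum to $1$ over $\sigma$, so at most $2/\rho$ symbols receive $\rho/2$ or more. At most $2\delta|U|/\rho$ vertices $u$ have such a symbol. Otherwise these symbols and the primary labels would satisfy more than a fraction $\delta$ of the edges. Hence at most $4\delta|U|/\rho^2=\rho|U|/4$ pairs receive $\rho/2$ or more from primary sensors.

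Every remaining pair needs its private sensor, and at least $\rho|U|$ reserve sensors are selected. Therefore

$$
|S|\ge(|V|+z)+\Big(|U||\Sigma|-z-\frac{\rho|U|}4\Big)+\rho|U|
=m-1+\frac34\rho|U|>k .
$$

So $\mathrm{OPT}<\rho$. ∎

Corollary 1(a) and Theorems 3 and 4 together prove (1), with $c_0=\min\{\kappa/5,1/C\}$.

### 5.3 The Relaxation Factor

Both terms in Corollary 2(b) are needed. The oracle argument below follows Nemhauser and Wolsey [2]. Harshaw et al. [20] prove a related bound for the larger class of functions defined by (2).

**Proposition 3.** Fix $w\ge1$, $\epsilon\in(0,1)$ and $\mu>0$. Suppose a polynomial-time algorithm attains the ratio $1-\epsilon$ with at most $\alpha k$ sensors whenever $m\le\mu k$ and the WSCs are at most $w$. Then $\alpha\ge w\ln(1/\epsilon)$. For large $\mu$, also $\alpha\ge\ln\mu-O(\ln\ln\mu)$ unless P = NP.

*Proof.* For the second claim, take a set cover instance with sets of size at most $\mu$, and give each point an indicator objective. The optimal cover size $k$ satisfies $m\le\mu k$. Trying every $k\ge m/\mu$ gives an $\alpha$-approximation for set cover, so Proposition 2(iv) applies.

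For the first claim, suppose the algorithm makes $O(n^d)$ queries when $m=1$. Fix a large integer $K$ and a small $\xi>0$, and put $k=K+d$ and $q=1-1/(wK)$. Define

$$
g(a)=\begin{cases}q^a,&0\le a\le d,\\ q^d\,\big(1-(a-d)/K\big),&d\le a\le k.\end{cases}
$$

Each decrement of $g$ is at most $w$ times any earlier decrement, and $g(a)\le q^a$. Hence, for any set $O$ of size $k$, the function

$$
f_O(S)=\min\big\{1-\xi,\ 1-q^{|S\setminus O|}g(|S\cap O|)\big\}
$$

has WSC at most $w$ and optimum $1-\xi$.

This function equals $\min\{1-\xi,1-q^{|S|}\}$ unless $|S|\le wK\ln(1/\xi)$ and $|S\cap O|>d$. For fixed $S$ and uniformly random $O$, that event has probability $O(n^{-d-1})$. Run the algorithm on the function $\min\{1-\xi,1-q^{|S|}\}$. For large $n$, a union bound gives an $O$ for which $f_O$ agrees with it on all queries and on the output $S$.

The guarantee now forces $q^{|S|}\le\epsilon+\xi$, and thus

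$$
\alpha(K+d)\ge(wK-1)\ln\frac1{\epsilon+\xi}.
$$

Let $K\to\infty$ and $\xi\to0$. ∎

## 6 Numerical Examples

The table evaluates the guarantees without budget relaxation, for large $k$ and vanishing $\epsilon$. The entries are worst-case bounds, rounded down, and do not come from simulation.

| $m/k$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| SFG, $w=1$ | 0.624 | 0.558 | 0.451 | 0.283 | 0.051 |
| BSG, $w=1$ | 0.555 | 0.373 | 0.221 | 0.082 | 0.002 |
| BSG, $w=2$ | 0.333 | 0.208 | 0.117 | 0.041 | 0.001 |

For six submodular objectives and the target ratio $1-1/e-0.1$, the sufficient condition of [8] requires a budget above $10^6$. Corollary 1(a) gives this ratio with $k=45$.

## 7 Conclusion

Robust sensor selection admits a constant-factor approximation within the budget whenever $m/k$ is bounded by a constant below one. Unless P = NP, no constant factor persists as $m/k$ approaches one. For submodular objectives with unit costs, two additional sensors per objective recover the ratio $1-1/e$, and a number linear in $m$ is necessary. For weak-submodular objectives, the optimal relaxation factor has order $w\ln(1/\epsilon)+\ln(1+m/k)$.

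Two questions remain open. The first is the exact function $\rho(\mu)$ between the bounds in (1). The second is whether, for $w>1$, the loss of order $\sqrt{m/k}$ in Corollary 2(a) can be reduced to order $m/k$.
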